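\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myobservation}{Observation}
\newtheorem{mymechanism}{Mechanism}
\newcommand{\myqed}{\hfill\mbox{$\Box$}}

\newcommand{\like}{\textsc{Like}}
\newcommand{\blike}{\textsc{Balanced Like}}
\newcommand{\rlike}{\textsc{Rebate Like}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\envy}{\mathrm{envy}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Manipulations and Expected Envy \\ in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online fair division, the \like\ mechanism is strategy-proof but lets envy
grow with the number $m$ of items. The \blike\ mechanism bounds envy for 0/1
utilities but can be manipulated. We ask whether envy must grow if a mechanism
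is to resist an agent who knows the whole instance and \emph{adapts} their bids
to the allocation so far. Suppose that the instance is fixed in advance, and
that each item is worth to each agent either nothing or a public price of at
most 1. This includes 0/1 utilities. We give a non-wasteful mechanism in which
such an agent cannot gain in expectation when the others are sincere. It is
envy-free ex ante, and its expected maximum envy with $n$ agents is
$O(n\log n)$, however many items arrive. We also prove limits for non-wasteful
mechanisms that resist such agents. Expected envy is $\Omega(m^{1/4})$ if the
mechanism keeps the allocation probabilities of \like, and $\Omega(\sqrt m)$ if
the positive utilities are private. With unequal public prices, it is
$\Omega(\sqrt m)$ if agents also foresee the random choices of the mechanism,
and $\Omega(m)$ if the mechanism is deterministic.
\end{abstract}

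\section{Introduction}\label{sec:intro}

A food bank hands out donations as they come in, and it deals with the same
charities for years. It wants each donation to reach a charity that can use it.
It wants no charity to fall far behind another. It also wants charities to say
honestly what they need. The charities, meanwhile, see who receives what, and
can take this into account when the next donation is announced.

Aleksandrov, Aziz, Gaspers and Walsh analysed two mechanisms for this problem
\cite{aagw15}. \like\ holds a uniform lottery among the agents who bid for an
item. It is strategy-proof, but luck accumulates, and two identical agents end
up about $\sqrt m$ items apart after $m$ items. \blike\ admits to the lottery
only those bidders who hold the fewest items. With 0/1 utilities, envy then
never exceeds one item. However, with three agents it can pay to pass over an
item in order to win others later. Aleksandrov and Walsh showed that evaluating
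such manipulations is intractable \cite{aw17}. This protects the mechanism only
in the worst case. Can we instead remove the incentive to manipulate, and still
stop envy from growing?

The question depends on what a manipulator sees. In \cite{aw17}, a manipulation
is a vector of bids that is fixed in advance. Against such manipulations it is
enough to correlate the lotteries of \like, so that every bidder keeps the same
chance at every item but bad luck is made up later. This fails when agents watch
the allocation. An agent who has been lucky knows that losses are due, and can
arrange to suffer them on items they do not want. We therefore study
\emph{adaptive} manipulations, in which the agent knows the whole instance and
chooses each bid after seeing who received the earlier items.

We mainly consider items with public prices. An item is worth its price to an
agent who likes it and nothing to the others, and only the likes are private.
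Retail prices are suggested in \cite{aw17} as just such a measure of utility for
a food bank. When all prices are 1, we obtain 0/1 utilities. Throughout,
utilities for items are at most 1, the instance is fixed in advance, and
mechanisms are non-wasteful.

\emph{Our contributions:} We introduce the \rlike\ mechanism for items with
public prices. With any number $n$ of agents, no adaptive manipulation increases
the expected utility of an agent when the others are sincere
(Theorem~\ref{thm:sp}). The mechanism is envy-free ex ante
(Theorem~\ref{thm:ef}), and its expected maximum envy is $O(n\log n)$ for every
number of items (Theorem~\ref{thm:envy}). To our knowledge, no mechanism that
resists adaptive manipulations was known to have expected envy $o(\sqrt m)$,
even for three agents with 0/1 utilities. We then show that the main features of
this result are forced, already with two agents. If such a mechanism keeps the
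probabilities of \like, its expected envy is $\Omega(m^{1/4})$ with 0/1
utilities, so no way of correlating those lotteries will do
(Theorem~\ref{thm:like}). If a liked item can have one of two private values,
expected envy is $\Omega(\sqrt m)$ (Theorem~\ref{thm:private}). With unequal
public prices, it is $\Omega(\sqrt m)$ if agents also know the future random
choices, and $\Omega(m)$ if there are none (Theorem~\ref{thm:det}). The last
three bounds are tight in $m$. Unlike the guarantee of \blike, our upper bound
holds in expectation and not in every outcome.

\section{Preliminaries}\label{sec:prem}

We first fix the model and the three kinds of manipulation that we compare.

{\bf Allocation instance:} There are agents $1,\ldots,n$ with $n\geq 2$, and
items $o_1,\ldots,o_m$. Item $o_t$ arrives in round $t$. Agent $i$ has utility
$u_{it}\in[0,1]$ for $o_t$, and \emph{likes} it if $u_{it}>0$. Utilities are
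additive and do not depend on the random choices of the mechanism. They are
\emph{priced} if $u_{it}\in\{0,w_t\}$ for a \emph{price} $w_t\in(0,1]$ that is
public when $o_t$ arrives.

{\bf Mechanisms:} In each round, the agents report their utilities for the new
item. Those who report a positive utility are its \emph{bidders}. With priced
utilities, an agent only decides whether to bid. A mechanism allocates the item
at once, using past and current reports and its own random choices. All
mechanisms are \emph{non-wasteful}: the item goes to a bidder, and is discarded
only if there is none. With priced utilities and sincere bids, every outcome
then maximizes the sum of utilities and so is Pareto efficient. Our lower bounds
hold even if the mechanism knows $m$ and the prices in advance. Our mechanism
needs neither.

{\bf Envy:} Let $\envy_{ij}(t)$ be the utility of agent $i$ for the items of
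agent $j$ after round $t$, minus their utility for their own items. Let
$\envy(t)=\max_{i,j}\envy_{ij}(t)\geq 0$. The \emph{expected envy} on an
instance is $\E[\envy(m)]$ under sincere bidding. A mechanism is \emph{envy-free
ex ante} if $\E[\envy_{ij}(m)]\leq 0$ for all instances and all $i,j$.

{\bf Manipulations:} A manipulator knows the instance, and the other agents bid
sincerely. A mechanism is \emph{statically strategy-proof} if no fixed sequence
of reports gives the manipulator more expected utility than sincere bidding. It
is \emph{adaptively strategy-proof} if this remains so when each report may
depend on the recipients of the earlier items. It is \emph{universally
strategy-proof} if it is a lottery over deterministic strategy-proof mechanisms,
so that even foreseeing the random choices does not help. Each notion implies
the previous one.

\like\ is universally strategy-proof, as it can draw a priority order for each
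item in advance. With \like, $\envy_{ij}(m)$ is a sum of $m$ independent terms
in $[-1,1]$ with non-positive means. By Hoeffding's inequality, its expected
envy is $O(\sqrt{m\log n})$.

{\bf Probability:} We use Freedman's inequality \cite{freedman75}. If martingale
differences $d_t$ satisfy $|d_t|\leq 1$ and their conditional variances always
sum to at most $V$, then $\Pr[|\sum_t d_t|\geq r]\leq 2\exp(-r^2/(2V+2r/3))$. We
also use Khintchine's inequality: for independent uniform signs $\delta_t$ and
reals $c_t$, we have $\E|\sum_t\delta_tc_t|\geq(\sum_tc_t^2/2)^{1/2}$.

{\bf Vectors:} We write $e_i$ for the $i$th unit vector of $\mathbb{R}^n$. For a
set $S$ of agents, $\mu_S=\sum_{i\in S}e_i/|S|$, and $\mu_\emptyset=0$. An
\emph{averaging step} on agents $j\neq k$ with \emph{weight} $a\in[0,1/2]$ is
the matrix $I-ahh^{\top}$, where $h=e_j-e_k$. It is symmetric and stochastic.
Applied to $v$, it \emph{moves} the amount $a|v_j-v_k|$ from the larger of the
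two coordinates to the smaller.

Section~\ref{sec:like} rules out mechanisms that keep the probabilities of
\like. Section~\ref{sec:main} presents and analyses the new mechanism.
Section~\ref{sec:limits} shows that envy grows again once manipulators have more
freedom or more information.

\section{Mechanisms with the Expected Outcomes of Like}\label{sec:like}

A mechanism is \emph{ex ante equivalent} to \like\ if, for every fixed sequence
of bids, all bidders for an item receive it with the same probability. Such
mechanisms are statically strategy-proof, and they can bound envy.

\begin{myobservation}\label{obs:static}
With 0/1 utilities, there is a mechanism that is ex ante equivalent to \like\
and whose envy never exceeds $2^{n-2}$.
\end{myobservation}

\begin{proof}
For each set $S$, draw a random order of $S$, and give out the items with bidder
set $S$ in rotation along this order. The set contributes at most 1 to
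$\envy_{ij}$, and contributes nothing positive unless it contains both $i$ and
$j$. \myqed
\end{proof}

This mechanism is easy to manipulate adaptively. Let two agents like $o_1$ and
$o_3$, and let only agent 2 like $o_2$. Sincere bidding gives agent 1 utility 1.
Suppose that agent 1 bids for $o_2$ exactly when they have won $o_1$. This uses
up the turn of agent 2, so agent 1 always wins $o_3$ and has expected utility
$3/2$. No other correlation of the lotteries can bound envy and avoid this
problem.

\begin{mytheorem}\label{thm:like}
With $n=2$ agents and 0/1 utilities, every adaptively strategy-proof mechanism
that is ex ante equivalent to \like\ has expected envy $\Omega(m^{1/4})$ on some
instance with $m$ items.
\end{mytheorem}

\begin{proof}
Call an item \emph{contested} if both agents bid for it. For a contested item
$o_t$, let $\xi_t$ be $1$ if agent 1 wins it and $-1$ otherwise. Fix the bids in
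the first $r$ rounds, and let $H$ be a possible allocation of these items. We
claim that, for $t>r$, the value $\E[\xi_t\mid H]$ does not depend on the bids
in rounds $r+1,\ldots,t-1$.

To see this, fix the bids of agent 2, and let $o_t$ be the only item after round
$r$ that agent 1 likes. Agent 1 could switch to any other bids in rounds
$r+1,\ldots,t-1$ exactly when $H$ occurs. Hence those bids do not increase the
probability of winning $o_t$ given $H$. Averaged over $H$, this probability is
$1/2$ both with and without those bids. So it is unchanged for every $H$. The
same argument for agent 2 gives the claim.

Now consider the instances in which each item is liked by both agents or by
neither. Let $M_t$ be the sum of the signs of the contested items up to round
$t$, so that $\envy(t)=|M_t|$. Let $C\geq 1$ be the largest expected envy of
such an instance. Then $\E|M_t|\leq C$ for every $t$, since the later items
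might be liked by nobody. Put $f(x)=x^2/(6C)$ for $|x|\leq 3C$ and
$f(x)=|x|-3C/2$ otherwise. This function is convex, 1-Lipschitz and at most
$|x|$. For $\xi=\pm1$, we can write $f(x+\xi)=f(x)+g(x)\xi+d(x)$. Here
$|g|\leq 1$, $d\geq 0$, and $d(x)=1/(6C)$ if $|x|\leq 2C$. By Markov's
inequality, $\E[d(M_t)]\geq 1/(12C)$.

We build an instance in blocks of $W=\lceil 48C^2\rceil$ rounds. Suppose the
first $r$ rounds are fixed. If all items of the next block were contested, we
would have
\[
\sum_{t=r+1}^{r+W}\E[g(M_r)\xi_t]\geq-\E|M_{r+W}-M_r|\geq-2C .
\]
So some $t$ in the block has $\E[g(M_r)\xi_t]\geq-1/(24C)$. We make $o_t$ the
only contested item of the block. By the claim, the last inequality still holds,
and therefore $\E[f(M_{r+W})]\geq\E[f(M_r)]+1/(24C)$. In the end,
$\lfloor m/W\rfloor/(24C)\leq C$, which gives $m=O(C^4)$. \myqed
\end{proof}

\section{Items with Public Prices}\label{sec:main}

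By Theorem~\ref{thm:like}, a bid must have some cost in later rounds. With
\blike\ this cost is too high. An agent who passes over an item has one item
fewer, and a rival has one more. Each of these two differences can later be
turned into an item. Our remedy is to charge the price of an item to its winner
in an artificial currency, and to return three quarters of it to the bidders in
equal parts. Luck is still charged in full, because the winner and the losers
get the same rebate. But passing over an item now changes each of the two
differences by only about a quarter of the expected utility given up.

\subsection{The Mechanism}

We use the constants
\[
\alpha=\frac1{30},\quad \theta=\frac1{1000n},\quad R=\frac{100\ln n}{\theta},
\quad R_\ell=4^\ell R,\quad \beta_\ell=\frac{\theta}{2\cdot 8^\ell R}
\qquad(\ell=1,2,\ldots)
\]
and the function $\sigma(d)=1/(1+\exp(-\theta d))$. Note that
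$\sigma'=\theta\sigma(1-\sigma)$ and
\begin{equation}\label{eq:const}
\beta_\ell\leq\theta,\qquad \sum_{\ell\geq1}2\beta_\ell R_\ell=\theta .
\end{equation}
The state consists of \emph{balances} $z\in\mathbb{R}^n$ and \emph{accounts}
$y=(y^1,y^2,\ldots)$ with $y^\ell\in\mathbb{R}^n$. All start at zero. The
balances treat each item as if it were split between two bidders. The accounts
record and repay the error made by giving it to just one of them. Higher
accounts have more room and are repaid more slowly. We call $y$
\emph{admissible} if $\|y^\ell\|_\infty\leq R_\ell$ for all $\ell$, and we put
$Y=\sum_\ell y^\ell$.

\begin{mymechanism}[\rlike]\em
Let the item have price $w$ and bidder set $S$, with $s=|S|$. If $s=0$, do
nothing. Otherwise:
\begin{enumerate}
\item {\bf Draw:} Choose $J$ uniformly from $S$. With probability $\alpha$,
choose $K$ uniformly and independently from $S$, and otherwise let $K=J$. Put
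\[
h=e_J-e_K,\quad x=\sigma(z_J-z_K),\quad \nu=x(1-x),\quad q=xe_J+(1-x)e_K .
\]
\item {\bf Allocation:} Put $p=x+\nu\sum_\ell\beta_\ell\ip{h}{y^\ell}$. With
probability $p$, give the item to $J$ and let $X=1$. Otherwise, give it to $K$
and let $X=0$.
\item {\bf Balances:} Replace $z$ by $z-wq+\frac34w\mu_S$.
\item {\bf Accounts:} Call \emph{active} the least $\ell$ with
$|y^\ell_J|,|y^\ell_K|\leq R_\ell-1$. Replace every $y^\ell$ by
$\bar y^\ell=(I-w\nu\beta_\ell hh^{\top})y^\ell$. Then subtract $w(X-p)h$ from
the active account.
\end{enumerate}
\end{mymechanism}

The norm $\|y^\ell\|_\infty$ grows by at most 1 per round, so only $O(\log m)$
accounts are ever used. A round thus takes $O(n+\log m)$ operations on real
numbers.

\begin{myobservation}\label{obs:basic}
With priced utilities and the \rlike\ mechanism, the following hold for all
bids.
\begin{enumerate}
\item[(a)] The accounts are always admissible, $|p-x|\leq\theta\nu$, and
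$p\in[0,1]$.
\item[(b)] The sum $z_i+Y_i$ equals the total of the rebates $3w/(4s)$ of agent
$i$, minus the total price of their items.
\item[(c)] In every state, each bidder wins with probability between
$(1-\alpha)/s$ and $(1+\alpha)/s$.
\end{enumerate}
\end{myobservation}

\begin{proof}
Averaging keeps coordinates $J$ and $K$ between their old values, and the active
account has room for a further change of 1. This gives admissibility. The rest
of (a) follows from \eqref{eq:const} and $\nu\leq\min(x,1-x)$. In a round, $Y$
changes by $-w(X-x)h$, and $q+(X-x)h$ is the unit vector of the winner. This
gives (b). For (c), a bidder wins if they are both $J$ and $K$, and only if they
are one of the two. \myqed
\end{proof}

\subsection{Manipulations}

We will see that a change in the balances spreads through later rounds by
averaging steps. We begin with two facts about such steps.

\begin{mylemma}\label{lem:avg}
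Apply a finite sequence of averaging steps to $e_i$. Let $v$ be the result, let
$D=1-v_i$, and let $A$ be the total weight of the steps that involve $i$. Then
the total amount moved is at most $nD/2$, and $\min(A,1)/3\leq D\leq\min(A,1)$.
\end{mylemma}

\begin{proof}
All vectors that occur are probability vectors. Consider
$\Psi(v)=\sum_{j<k}|v_j-v_k|$. A step on $j,k$ that moves the amount $\phi$
lowers $|v_j-v_k|$ by $2\phi$. By convexity, it does not raise
$|v_j-v_l|+|v_k-v_l|$ for any other $l$. At the start $\Psi=n-1$, and at the end
$\Psi\geq\sum_{j\neq i}(v_i-v_j)=n-1-nD$. This gives the first claim.

A step moves at most its weight, so $D\leq\min(A,1)$. Suppose $D<1/3$. A
coordinate that increases in a step is at most $1/2$ after it. Going backwards
from the end, we see that coordinate $i$ never increased and always exceeded
$2/3$. Each step involving $i$ therefore took from it at least a third of the
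weight of the step, and $D\geq A/3$. \myqed
\end{proof}

Fix an agent $i$ and a round. Number the later rounds $1,\ldots,N$, and fix
their prices and bids, with $i$ bidding sincerely. The distribution of their
draws $(J_t,K_t)$ depends only on these bids and not on the state, so we fix the
draws too. Let $F(z,y)$ be the expected utility of $i$ from these rounds when
they start in state $(z,y)$.

Given the draws, the balances evolve deterministically. Let $Z(z)$ be their
final value, and put $a_t=\theta w_t\nu_t$. The Jacobian of the balance update
in round $t$ is $P_t$ below. Since $X-p$ has conditional mean zero, the
expectation of account $\ell$ is multiplied by $P_t^\ell$:
\[
P_t=I-a_th_th_t^{\top},\qquad
P^\ell_t=I-(\beta_\ell/\theta)\,a_th_th_t^{\top}.
\]
In rounds with no bidders or with $J_t=K_t$, both are the identity and we set
$a_t=0$. In all other rounds they are averaging steps, and $P_t^\ell$ has no
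more weight than $P_t$. The weights depend on $z$ but not on $y$. Put
$b=P_1\cdots P_Ne_i$ and $b^\ell=P^\ell_1\cdots P^\ell_Ne_i$. By
Observation~\ref{obs:basic}(b) and the symmetry of the matrices,
\begin{equation}\label{eq:F}
F(z,y)=\mathrm{const}+z_i-Z_i(z)+\sum_\ell\ip{e_i-b^\ell(z)}{y^\ell},
\qquad \nabla Z_i(z)=b(z).
\end{equation}

The next lemma says that $F$ is nearly linear around any state. The error is
small \emph{relative} to the value $D$ of a unit of balance to agent $i$. We
need this because $D$ may be arbitrarily small.

\begin{mylemma}\label{lem:stable}
Let $D=1-b_i(z)$, let $\|z'-z\|_\infty\leq1$, and let $y$ be admissible. Then
\begin{enumerate}
\item[(a)] $\|\nabla_zF(z',y)-(e_i-b(z))\|_\infty\leq D/150$;
\item[(b)] $|F(z',\bar y)-F(z',y)|\leq wD/1000$, whenever $\bar y$ is obtained
from $y$ by the averaging in step 4 of the mechanism for an item of price $w$.
\end{enumerate}
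\end{mylemma}

\begin{proof}
Primes refer to the run from $z'$. The balance updates have stochastic
Jacobians, so the two runs stay within distance 1 in $\|\cdot\|_\infty$. The
logarithm of $\sigma(1-\sigma)$ has derivative at most $\theta$ in absolute
value. Hence $|a'_t-a_t|\leq(\exp(2\theta)-1)a_t\leq3\theta a_t$. Let $A'$ be
the sum of $a'_t$ over the rounds whose draw involves $i$, and let
$M=\min(A',1)$. Lemma~\ref{lem:avg}, applied to $b(z)$, gives
$M\leq(1+3\theta)\cdot3D\leq4D$. It also shows that each vector
$P'^{\ell}_{t+1}\cdots P'^{\ell}_Ne_i$ has mass at most $M$ outside coordinate
$i$.

For (b), we thus have $\|e_i-b^\ell(z')\|_1\leq2M\leq 8D$. By \eqref{eq:const},
$\sum_\ell\|\bar y^\ell-y^\ell\|_\infty\leq w\theta/4$. By \eqref{eq:F}, the
difference is at most $2\theta wD\leq wD/1000$.

For (a), we first write
\[
b(z')-b(z)=\sum_tP'_1\cdots P'_{t-1}(P'_t-P_t)P_{t+1}\cdots P_Ne_i .
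\]
The norm $\|\cdot\|_\infty$ of term $t$ is at most $3\theta$ times the amount
that $P_t$ moves in the product that defines $b(z)$. By Lemma~\ref{lem:avg},
$\|b(z')-b(z)\|_\infty\leq\frac32\theta nD$.

It remains to differentiate the sum in \eqref{eq:F} with respect to $z_k$ at
$z'$. Let $\psi_t=a'_t|\ip{h_t}{P'_{t-1}\cdots P'_1e_k}|$. This is the amount
moved in round $t$ when the steps are applied forwards to $e_k$. So
$\psi_t\leq a'_t$ and, by Lemma~\ref{lem:avg}, $\sum_t\psi_t\leq n/2$. The chain
rule gives $|\partial_ka_t(z')|\leq\theta\psi_t$. The derivative of the sum is
\[
\sum_t\sum_\ell\frac{\beta_\ell}{\theta}\,\partial_ka_t(z')\,
\ip{h_t}{P'^{\ell}_{t-1}\cdots P'^{\ell}_1y^\ell}\,
\ip{h_t}{P'^{\ell}_{t+1}\cdots P'^{\ell}_Ne_i}.
\]
In absolute value, the first inner product is at most $2R_\ell$. The second is
at most 1 if the draw involves $i$, and at most $M$ otherwise. By
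\eqref{eq:const}, the derivative has absolute value at most
$\theta(\min(A',n/2)+Mn/2)\leq\theta nM\leq4\theta nD$. The two errors add up to
at most $5.5\,\theta nD\leq D/150$. \myqed
\end{proof}

We can now bound what a bid costs in later rounds. Fix a state $(z,y)$ with $y$
admissible, the price $w$ of the current item, and the later prices and bids.
Let $V(S)$ be the expected utility of agent $i$ from the later rounds if the
current bidder set is $S$.

\begin{mylemma}\label{lem:cost}
Let $i\in S$ and $s=|S|$. Let $S'$ be obtained from $S$ by removing $i$, or by
replacing $i$ with an agent $j\notin S$. Then $0\leq V(S')-V(S)\leq3w/(4s)$.
\end{mylemma}

\begin{proof}
It suffices to prove this for fixed later draws. Let $b=b(z)$ and $D=1-b_i$. The
vector $e_i-b$ has entry $D$ at $i$, and its other entries lie in $[-D,0]$.

We couple the current draws for $S$ and $S'$. Use the same coin of bias $\alpha$
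and the same uniform choices, but replace each choice of $i$ by $j$, or by a
fresh uniform member of $S'$ if $i$ was removed. The draws differ with
probability at most $2/s$. If $S'$ is empty then $s=1$, the draws count as
different, and we take $q'=0$. Let $z^+$ and $z^-$ be the new balances for $S$
and $S'$. Both are within distance 1 of $z$, and
\[
\Delta:=z^--z^+=w(q-q')-\tfrac34w(\mu_S-\mu_{S'}).
\]
As $\|\mu_S-\mu_{S'}\|_1\leq2/s$, we have $\E\|\Delta\|_1\leq6w/s$.

The function $F$ is affine in $y$, and $X-p$ has mean zero given the draw. So we
may replace the new accounts by their averaged versions $\bar y$, which are
admissible. If the draws agree, these are the same for $S$ and $S'$. If they
differ, we replace both by $y$ using Lemma~\ref{lem:stable}(b). In either case,
we then apply Lemma~\ref{lem:stable}(a) along the segment from $z^+$ to $z^-$.
This gives
\[
\bigl|V(S')-V(S)-\ip{e_i-b}{\E\Delta}\bigr|
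\leq\Bigl(\frac4{1000}+\frac6{150}\Bigr)\frac{wD}{s}.
\]

Next, $\E q=(1-\alpha)\mu_S+\alpha\tilde q$, where $\tilde q$ is the mean of $q$
when $J$ and $K$ are chosen independently. The same holds for $S'$, and the
coupling gives $\|\tilde q-\tilde q'\|_1\leq4/s$. Hence
\[
\bigl\|\E\Delta-\tfrac w4(\mu_S-\mu_{S'})\bigr\|_1\leq6\alpha w/s .
\]
The vector $\mu_S-\mu_{S'}$ has entry $1/s$ at $i$. Its other entries are
non-positive and sum to at least $-1/s$. So $\ip{e_i-b}{\mu_S-\mu_{S'}}$ lies in
$[D/s,2D/s]$. We conclude that $V(S')-V(S)$ lies in
$[\frac14,\frac12]\cdot wD/s$, up to an error of at most
$(0.004+0.04+0.2)\,wD/s\leq wD/(4s)$. The result follows as $D\leq1$. \myqed
\end{proof}

\begin{mytheorem}\label{thm:sp}
With $n\geq2$ agents and priced utilities, the \rlike\ mechanism is adaptively
strategy-proof. This holds even if the manipulator also sees all past random
choices of the mechanism.
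\end{mytheorem}

\begin{proof}
We show by backward induction that sincere bidding is optimal for agent $i$ from
each round on, in every state with admissible accounts. We may thus assume that
$i$ is sincere after the current round. Let $S$ be the bidder set if $i$ bids.
If $i$ does not like the item, a bid gains nothing now and, by
Lemma~\ref{lem:cost}, nothing later. If $i$ likes it, not bidding loses at least
$(1-\alpha)w/s$ now by Observation~\ref{obs:basic}(c). By Lemma~\ref{lem:cost},
it gains at most $3w/(4s)$ later, which is less. \myqed
\end{proof}

\subsection{Envy}

From now on, all agents bid sincerely. Lemma~\ref{lem:cost} also gives fairness
ex ante.

\begin{mytheorem}\label{thm:ef}
With $n\geq2$ agents and priced utilities, the \rlike\ mechanism is envy-free ex
ante.
\end{mytheorem}

\begin{proof}
Let $U_t$ be the expected true utility of agent $i$ if the bids of $i$ and $j$
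are exchanged in the first $t$ rounds. Then $U_0$ is the expected utility of $i$
under sincere bidding. The mechanism treats agents symmetrically, so $U_m$ is
the expected utility of $i$ for the items of $j$ under sincere bidding. We show
that $U_t\leq U_{t-1}$. The two bid sequences differ only in round $t$, and only
if exactly one of $i$ and $j$ likes $o_t$. If $i$ likes it, the exchange costs
$i$ at least $(1-\alpha)w/s$ now, and returns at most $3w/(4s)$ later by
Lemma~\ref{lem:cost}. If $j$ likes it, the exchange gains $i$ nothing now and,
by the same lemma, nothing later. \myqed
\end{proof}

To bound envy ex post, we first show that the higher accounts are rarely used.
We write $Y_j(T)$ and $y^\ell_j(T)$ for the values after round $T$.

\begin{mylemma}\label{lem:acc}
Condition on all draws $(J_t,K_t)$. In any round, the index of the active
account exceeds $\ell$ with probability at most
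$\rho_\ell=4n^{-5\cdot2^{\ell-1}}$. Moreover,
$\E[\max_{(j,T)\in Q}|Y_j(T)|]\leq8R$ for every set $Q$ of at most $2n^2$ pairs
that is determined by the draws.
\end{mylemma}

\begin{proof}
The matrices $P^\ell_t=I-w_t\nu_t\beta_\ell h_th_t^{\top}$ are now fixed. Let
$\eta_t$ be $w_t(X_t-p_t)$ if account $\ell$ is active in round $t$, and 0
otherwise. Then
\[
y^\ell_j(T)=-\sum_{t\leq T}g_t\eta_t,\qquad
g_t=\ip{h_t}{P^\ell_{t+1}\cdots P^\ell_Te_j}\in[-1,1].
\]
An averaging step of weight $a$ lowers $\|v\|_2^2$ by
$2a(1-a)\ip hv^2\geq a\ip hv^2$. Therefore
$\sum_tw_t\nu_tg_t^2\leq1/\beta_\ell$. The $\eta_t$ are martingale differences
with $|\eta_t|\leq1$. As $p(1-p)\leq\nu+|p-x|\leq2\nu$, their conditional
variance is at most $2w_t\nu_t$ if account $\ell$ is active, and 0 otherwise. We
apply Freedman's inequality with $V=2/\beta_\ell$. Since
$R_\ell\leq1/\beta_\ell$, it gives
\[
\Pr[|y^\ell_j(T)|\geq R_\ell/2]\leq2\exp(-\beta_\ell R_\ell^2/20)=\rho_\ell/2 .
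\]
Account $\ell$ is passed over only if one of its two drawn coordinates exceeds
$R_\ell-1\geq R_\ell/2$ in absolute value. This proves the first claim.

The same variance bound for account $\ell+1$ now gives
\[
\E[y_j^{\ell+1}(T)^2]\leq2\rho_\ell/\beta_{\ell+1}
\leq128\cdot8^\ell n^{-5\ell}R/\theta .
\]
We sum over $Q$, and use $n\geq2$ and $1/\theta\leq R/64$. The sum is at most
$16\cdot4^{-\ell}R^2$, so $\E[\max_Q|y_j^{\ell+1}(T)|]\leq4\cdot2^{-\ell}R$.
These terms add up to $4R$, and the first account contributes at most $R_1=4R$.
\myqed
\end{proof}

\begin{mytheorem}\label{thm:envy}
With $n\geq2$ agents, priced utilities and the \rlike\ mechanism,
$\E[\envy(m)]=O(n\log n)$ on every instance, whatever the number $m$ of items.
Moreover, $\E[\max_{t\leq m}\envy(t)]=O(n\log^2(nm))$.
\end{mytheorem}

\begin{proof}
Fix agents $i\neq j$, and let $G_t=z_i-z_j$ after round $t$. We show that envy
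cannot be large unless $G_t$ is, and that envy tends to fall when $G_t$ is
large. In a given round, let $W_k$ indicate that agent $k$ wins, and let $\pi_k$
be the probability of this given the past.

\emph{Envy is visible in the balances.} Put
$L_t=\envy_{ij}(t)-G_t-Y_i(t)+Y_j(t)$, so that $L_0=0$. By
Observation~\ref{obs:basic}(b), $L_t$ is unchanged if both agents bid or neither
does, and it falls if only $i$ bids. If only $j$ bids, it changes by
$3w/(4s)-wW_j$. In that case, we use $1-\exp(-w/4)\geq7w/32$ and
$\pi_j\geq(1-\alpha)/s$ to get
\[
\E\bigl[\exp((L_t-L_{t-1})/4)\mid\text{past}\bigr]
\leq\exp\Bigl(\frac ws\Bigl(\frac3{16}-\frac{29}{30}\cdot\frac7{32}\Bigr)\Bigr)
\leq1 .
\]
So $\exp(L_t/4)$ is a non-negative supermartingale, and
\begin{equation}\label{eq:L}
\Pr[\max\nolimits_tL_t\geq r]\leq\exp(-r/4).
\end{equation}

\emph{A large difference in balances reduces envy.} Suppose that both agents bid
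in round $t$ and $G_{t-1}>1/\theta$. For $k\in S$, we have
\[
\E q_k=\frac{1-\alpha}s+\frac{2\alpha}{s^2}\sum_{l\in S}\sigma(z_k-z_l),
\qquad|\pi_k-\E q_k|\leq\frac{2\alpha}s\cdot\frac\theta4 ,
\]
where the second bound uses Observation~\ref{obs:basic}(a). Each difference
$\sigma(z_i-z_l)-\sigma(z_j-z_l)$ is non-negative. Those for $l=i$ and $l=j$ sum
to at least $\sigma(1/\theta)-\sigma(-1/\theta)>0.46$. As $1/s\geq1000\theta$,
we obtain $\pi_i-\pi_j\geq(\alpha/s)(0.92/s-\theta)\geq30\theta/s$. Envy changes
by $w(W_j-W_i)$, and
\begin{equation}\label{eq:drift}
\E[\exp(\theta w(W_j-W_i))\mid\text{past}]
\leq1-\theta w(\pi_i-\pi_j)+\theta^2w^2(\pi_i+\pi_j)\leq1-\theta^2w/s .
\end{equation}

Let $H_t=0$ if $G_t\leq1/\theta$, and otherwise let
$H_t=\max(0,H_{t-1}+\envy_{ij}(t)-\envy_{ij}(t-1))$. This can increase only in
rounds in which both agents bid. In such a round,
\[
\E[\exp(\theta H_t)\mid\text{past}]
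\leq(1-\theta^2w/s)\exp(\theta H_{t-1})+3\theta w/s .
\]
Indeed, if $H_{t-1}>0$ then \eqref{eq:drift} applies, and the truncation at 0
adds at most $\theta w\pi_i$. If $H_{t-1}=0$, the left side is at most
$1+\pi_j(\exp(\theta w)-1)\leq1+2\theta w/s$. By induction on $t$,
\begin{equation}\label{eq:H}
\E[\exp(\theta H_t)]\leq3/\theta .
\end{equation}

\emph{Combining the bounds.} Let $\tau\in\{0,\ldots,t\}$ be the last time with
$G_\tau\leq1/\theta$. After $\tau$, envy has grown by at most $H_t$. Hence
\begin{equation}\label{eq:sum}
\envy_{ij}(t)\leq1/\theta+|Y_i(\tau)|+|Y_j(\tau)|+L_\tau+H_t .
\end{equation}
Take $t=m$, the maximum over the fewer than $n^2$ pairs $(i,j)$, and
expectations. The balances, and so the times $\tau$, are determined by the
draws. By Lemma~\ref{lem:acc}, the terms with $Y$ contribute at most $16R$. By
\eqref{eq:L} and a union bound, $L_\tau$ contributes $O(\log n)$. By
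\eqref{eq:H} and Jensen's inequality, $H_m$ contributes at most
$\theta^{-1}\ln(3n^2/\theta)$. The total is $O(n\log n)$.

For the second claim, we also maximize \eqref{eq:sum} over $t$. The term $H_t$
then contributes at most $\theta^{-1}\ln(3n^2m/\theta)$. Take the least $\ell$
with $2^{\ell-1}\geq\ln(nm)/\ln n$. Except with probability
$m\rho_\ell\leq4m^{-4}$, no account above $\ell$ is ever active, and then
$\|Y\|_\infty\leq2R_\ell=O(n\log^2(nm))$ throughout. In the exceptional case,
envy is still at most $m$. \myqed
\end{proof}

\section{Stronger Manipulations}\label{sec:limits}

Theorem~\ref{thm:sp} supposes that positive utilities are public and that future
random choices are not. We next drop each assumption in turn. Our lower bounds
extend to more than two agents by adding agents who like nothing. As before,
$\xi_t$ is $1$ or $-1$ according to whether agent 1 or agent 2 wins a contested
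item $o_t$.

\begin{mytheorem}\label{thm:private}
With $n=2$ agents and private utilities in $\{0,1-\epsilon,1\}$, where
$0<\epsilon<1$, every adaptively strategy-proof mechanism has expected envy at
least $\epsilon\sqrt m/12$ on some instance with $m$ items.
\end{mytheorem}

\begin{proof}
Let $u_{2t}=1$ and $u_{1t}=1-\epsilon/2+\epsilon\delta_t/2$, where the
$\delta_t$ are independent uniform signs. Given the earlier reports and
recipients, agent 1 wins $o_t$ with the same probability for both positive
reports. Otherwise, an agent with the less successful value and no utility for
later items would misreport after this history. So $\delta_t$ is independent of
$\xi_t$ and the past, and the products $\delta_t\xi_t$ are independent uniform
signs. Now
\[
2\cdot\envy(m)\geq\envy_{12}(m)+(1-\epsilon/2)\,\envy_{21}(m)
=-\frac\epsilon2\sum_t\delta_t\xi_t .
\]
Since $\envy(m)\geq0$ and the sum is symmetric, Khintchine's inequality gives
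$\E[\envy(m)]\geq(\epsilon/8)\sqrt{m/2}$. Some fixed choice of the signs
$\delta_t$ attains this bound. \myqed
\end{proof}

\begin{mytheorem}\label{thm:det}
With $n=2$ agents and priced utilities with any prices
$1/2\leq w_1<\cdots<w_m\leq1$, every deterministic strategy-proof mechanism has
envy at least $m/4$ on some instance. Every universally strategy-proof mechanism
has expected envy at least $\sqrt m/6$ on some instance.
\end{mytheorem}

\begin{proof}
Take a deterministic strategy-proof mechanism and fix the bids of agent 2. We
show by induction on $t$ that whether a bid of agent 1 for $o_t$ wins does not
depend on their earlier bids. Compare two sets of bids $B$ and
$B'=B\cup\{o_r\}$, where $o_t$ is the last item of both and $o_r\notin B$. By
induction, they win the same items before $o_t$, except possibly $o_r$. If only
$B'$ wins $o_t$, an agent who likes $B$ gains by bidding for $B'$. If only $B$
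wins $o_t$, an agent who likes $B'$ gains at least $w_t-w_r>0$ by bidding for
$B$. So both win $o_t$ or neither does. The same holds for agent 2. Hence the
sign $\xi_t$ of a contested item does not depend on the earlier bids at all.

Let both agents like exactly the items of a set $T$ of rounds. The envy is
$|\sum_{t\in T}w_t\xi_t|$. For the first claim, let $T$ be the rounds with the
more frequent sign. For the second, choose $T$ uniformly at random,
independently of the mechanism. The complement of $T$ has the same distribution,
and the sums over $T$ and its complement differ by $\sum_t\pm w_t$ with
independent uniform signs. By Khintchine's inequality, the expected envy is at
least $\frac12\sqrt{m/8}$. Some fixed $T$ attains this bound. \myqed
\end{proof}

For fixed $n$ and $\epsilon$, \like\ matches both $\sqrt m$ bounds up to a
constant factor. A fixed priority order matches the linear bound.

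\section{Related Work and Conclusion}\label{sec:rel}

We showed that, with public prices, resisting adaptive manipulations is
compatible with expected envy that does not grow with the number of items. The
closest results are those for \like\ and \blike\ \cite{aagw15,aw17}; see
\cite{aw20} for a survey. In particular, \blike\ is strategy-proof for two
agents with 0/1 utilities \cite{aagw15}. For general utilities, Aleksandrov and
Walsh show that static strategy-proofness and envy-freeness ex ante force ex
ante equivalence to \like\ \cite{aw19}. The first steps of our proofs of
Theorems~\ref{thm:private} and~\ref{thm:det} adapt their argument that
strategy-proof mechanisms ignore the size of a bid and the earlier bids of its
bidder. Offline, 0/1 utilities admit truthful mechanisms with envy at most one
item \cite{bef21,hpps20}. Without incentives, online envy for general utilities
is about $\sqrt m$ if the items are chosen in response to the allocation
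\cite{bkpp18}. It is $O(\sqrt{\log m})$ with high probability for fixed $n$ if
they are chosen in advance \cite{hpvx25}. Theorem~\ref{thm:private} shows that
one adaptive manipulator removes this improvement.

Several ingredients of \rlike\ have earlier sources. Artificial currencies and
promises of future utility give incentives in repeated allocation with known
priors \cite{bgs19,gbi21}, and payments are redistributed in karma economies
\cite{elokda22}. The draw in step 1 is a smoothed form of the $(1+\beta)$-choice
process \cite{ptw15}. The linear feedback in each account follows the
self-balancing walk of Alweiss, Liu and Sawhney \cite{als21}. Bounds on the
total movement of averaging processes, as in Lemma~\ref{lem:avg}, are familiar
from the study of consensus; see e.g.\ \cite{chazelle11}.

We leave three questions open. First, we have not optimized our constants, and
we do not know whether the expected envy has to grow with $n$. Second, can an
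adaptively strategy-proof mechanism for three or more agents bound envy in every
outcome? Third, Theorem~\ref{thm:det} needs unequal prices. Does a deterministic
strategy-proof mechanism with bounded envy exist for three agents with 0/1
utilities?

\begin{thebibliography}{99}

\bibitem{aagw15}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division:
analysing a food bank problem. In: IJCAI 2015, pp. 2540--2546 (2015)

\bibitem{aw17}
Aleksandrov, M., Walsh, T.: Expected outcomes and manipulations in online fair
division. In: KI 2017, pp. 29--43 (2017). arXiv:2006.15905

\bibitem{aw19}
Aleksandrov, M., Walsh, T.: Strategy-proofness, envy-freeness and Pareto
efficiency in online fair division with additive utilities. In: PRICAI 2019,
pp. 527--541 (2019)

\bibitem{aw20}
Aleksandrov, M., Walsh, T.: Online fair division: a survey. In: AAAI 2020
(2020). arXiv:1911.09488

\bibitem{als21}
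Alweiss, R., Liu, Y.P., Sawhney, M.: Discrepancy minimization via a
self-balancing walk. In: STOC 2021 (2021)

\bibitem{bef21}
Babaioff, M., Ezra, T., Feige, U.: Fair and truthful mechanisms for dichotomous
valuations. In: AAAI 2021 (2021)

\bibitem{bgs19}
Balseiro, S.R., Gurkan, H., Sun, P.: Multiagent mechanism design without money.
Operations Research 67(5) (2019)

\bibitem{bkpp18}
Benad\`e, G., Kazachkov, A.M., Procaccia, A.D., Psomas, C.A.: How to make envy
vanish over time. In: EC 2018, pp. 593--610 (2018)

\bibitem{chazelle11}
Chazelle, B.: The total $s$-energy of a multiagent system. SIAM Journal on
Control and Optimization 49(4) (2011)

\bibitem{elokda22}
Elokda, E., Bolognani, S., Censi, A., D\"orfler, F., Frazzoli, E.: A
self-contained karma economy for the dynamic allocation of common resources.
arXiv:2207.00495 (2022)

\bibitem{freedman75}
Freedman, D.A.: On tail probabilities for martingales. Annals of Probability
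3(1), 100--118 (1975)

\bibitem{gbi21}
Gorokh, A., Banerjee, S., Iyer, K.: From monetary to nonmonetary mechanism
design via artificial currencies. Mathematics of Operations Research 46(3)
(2021)

\bibitem{hpps20}
Halpern, D., Procaccia, A.D., Psomas, A., Shah, N.: Fair division with binary
valuations: one rule to rule them all. In: WINE 2020 (2020)

\bibitem{hpvx25}
Halpern, D., Psomas, A., Verma, P., Xie, D.: Online envy minimization and
multicolor discrepancy: equivalences and separations. arXiv:2502.14624 (2025)

\bibitem{ptw15}
Peres, Y., Talwar, K., Wieder, U.: Graphical balanced allocations and the
$(1+\beta)$-choice process. Random Structures and Algorithms 47(4) (2015)

\end{thebibliography}

\end{document}
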